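# The Price of Black-Box Change Detection on Noisy Border Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Border Inputs are prompts on which an LLM API returns several different tokens at zero temperature. They make cheap change detectors, but they arise partly from numerical noise that varies with server load. We ask how many queries it takes to tell a change of the model from a change of this noise. We allow any centered, time-varying noise that keeps the $k$ competing logits within $R$ of each other, and seek a shift $\epsilon$ in a logit gap.

With log-probabilities, the cost is of order $(R/\epsilon)^2$. With tokens sampled at zero temperature, detection is impossible. Randomizing the temperature restores it. For $k=2$, the optimal overhead over log-probability access is
$$(16/\pi^4+o(1))\log^2(R/\epsilon),$$
and for every fixed $k\ge3$ it is of order $\log^4(R/\epsilon)$. We also find the optimal cost for every fixed number of temperatures. The lower bounds rest on a construction of noise laws with a prescribed response to temperature, using Möbius inversion and Dirichlet characters.

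## 1. Introduction

A user of an LLM API would like to know when the model behind it is modified. Chauvin et al. (2026) proposed B3IT, which monitors *Border Inputs* (BIs): prompts with $k\ge2$ tokens tied for the largest logit. They prove that the signal-to-noise ratio on such prompts diverges as the temperature tends to zero. In their experiments, this black-box method approaches the grey-box method LT (Chauvin et al., 2025), which reads log-probabilities.

Their analysis treats the logits as fixed. However, one of their two explanations for the existence of BIs is inference non-determinism, which depends on batch size and hence on load (He, 2025). A BI can therefore react to the server as well as to the model. Tan et al. (2026) observe this effect. Among prompts optimized only for a small logit margin, 46.5% flip under quantization, and 45% flip under at least one legitimate serving configuration.

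This raises a question. *Can output tokens on a BI separate a change of the model from a change of the noise, and how much more does this cost than reading log-probabilities?* Table 1 gives the answer.

| Observations | $k=2$ | $k\ge3$ |
|---|---|---|
| Tokens, zero temperature | impossible | impossible |
| Tokens, $K$ positive temperatures | $M^{2+1/K}$ | $M^{2+2/K}$ |
| Tokens, arbitrary temperatures | $M^2\log^2M$ | $M^2\log^4M$ |
| Log-probabilities | $M^2$ | $M^2$ |

*Table 1. Order of the minimax number of queries as $M=R/\epsilon\to\infty$, for fixed $k$ and $K$. Every entry is tight.*

**Contributions.** **(1)** We show that bounded logit noise can produce a large class of analytic responses to temperature. **(2)** We deduce Table 1, including the separation between two-way and larger ties. **(3)** We show that no choice of prompts avoids the $\log^2$ factor, for any model and vocabulary. **(4)** We give a test with nonasymptotic guarantees that attains the exact asymptotic minimax power for $k=2$.

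**Roadmap.** Section 2 defines the problem and Section 3 establishes its complexity. Section 4 presents the test, and Section 5 discusses the assumptions. All proofs are in Appendix B.

## 2. System model

Fix an input with $k\ge2$ competing tokens. The user sends it $n$ times in an initialization stage ($i=0$) and $n$ times in a detection stage ($i=1$), observing one output token each time. In stage $i$, the model has unknown nominal logits $z^{(i)}\in\mathbb R^k$.

**Non-determinism.** On query $t$, the user chooses a temperature $\tau_t\ge0$. The server computes random logits $Z_t$ and returns $Y_t\sim\operatorname{softmax}(Z_t/\tau_t)$. At $\tau_t=0$, the answer is uniform over the maximizers. The *past* consists of all earlier temperatures, logits and answers. We make three assumptions.

- **Centering:** $\mathbb E[Z_t\mid\text{past}]=z^{(i)}$.
- **Width:** $\max_aZ_{t,a}-\min_aZ_{t,a}\le R$, for a known $R>0$.
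- **Independence from the sampler:** given the past, $Z_t$ is independent of the user's private randomness, and in particular of $\tau_t$.

The law of $Z_t$ is otherwise arbitrary and may change at every query. Some centering is necessary, since a shift of the model could otherwise be relabeled as noise. The third assumption reflects that temperature is applied after the forward pass.

For a BI, $R$ is the scale of the noise. For example, suppose the gap between two logits has noise at most $\sigma$, and each token sometimes wins at zero temperature. Then the served gap never exceeds $2\sigma$ in absolute value.

**Change detection.** Write $G^{(i)}_{ab}=z^{(i)}_a-z^{(i)}_b$. We test
$$H_0:\ G^{(1)}=G^{(0)}\qquad\text{against}\qquad H_1:\ \max_{a,b}\big|G^{(1)}_{ab}-G^{(0)}_{ab}\big|\ge\epsilon .$$
Type-I and Type-II errors are suprema over all servers satisfying the assumptions. Throughout, $L=\log(R/\epsilon)$.

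**Types of access.** Let $n^\star$ be the least $n$ for which some adaptive, randomized test has both errors at most $1/3$. Let $n^\star_{\rm grey}$ be the same quantity for a user who sees all gaps of $Z_t$, as log-probabilities allow.

A *$K$-temperature test* is one in which the earlier temperatures and answers determine at most $K$ positive values, and the next temperature is either zero or one of these. Let $n_K^\star$ be the least $n$ for such tests.

## 3. Theoretical analysis and guidelines

### 3.1 Rationale

Take $k=2$ and a served gap uniform on $\{-R/2,R\}$. At zero temperature, this is a perfectly balanced BI. If the noise disappears, the gap equals its mean $R/4$ and the support collapses, although the model is unchanged. If the gap instead becomes uniform on $\{-R,R/2\}$, the nominal gap has moved by $R/2$ and the answers remain balanced.

Positive temperatures carry more information. With $\beta=1/\tau$,
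$$\frac{d}{d\beta}\Big[\mathbb P(Y=a)-\mathbb P(Y=b)\Big]_{\beta=0}=\frac{G_{ab}}k$$
for every noise law. The task is thus to recover a slope at infinite temperature, where individual tokens are least informative. Its difficulty depends on which response curves the noise can produce.

### 3.2 What Noise Can Imitate

Let $\mathcal S=\{u\in\mathbb C:|\operatorname{Im}u|\le\pi/2\}$. Call $F$ *admissible* if it is holomorphic near $\mathcal S$, real on $\mathbb R$, vanishes at $0$, and satisfies
$$\|F\|:=\sup_{u\in\mathcal S}e^{|\operatorname{Re}u|}\big(|F(u)|+|F'(u)|\big)<\infty .$$
When $k=2$, we also require $F$ to be odd. Put
$$\lambda_k=\frac{2\pi(k-1)}k,\qquad\gamma_k=\frac{k^2}{(k-1)\lambda_k}.$$

**Lemma 3.1 (Noise synthesis).** *There is $c_k>0$ such that, for every admissible $F$ with $\|F\|\le c_k$, some law $P_F$ on zero-sum logit vectors of width at most $1$ has the following properties. It is exchangeable in tokens $2,\dots,k$. At inverse temperature $\beta=\lambda_k\sinh u$, for every $u\ge0$,*
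$$\mathbb P(Y=1)=\frac1k+F(u).$$
*At zero temperature, $Y$ is uniform. Finally, $\mathbb E[Z_1-Z_2]=\gamma_kF'(0)$.*

*Proof.* See Appendix B.2. ∎

Oddness cannot be dropped for $k=2$, where the centered response is a mixture of hyperbolic tangents. For $k\ge3$, the construction obtains the even part of $F$ from an odd Dirichlet character modulo $k$. Such a character exists exactly when $k\ge3$.

**Takeaway.** To hide a change, it suffices to find an admissible function of small norm that is steep at $0$ and small at the temperatures the user queries.

### 3.3 Zero Temperature and Few Temperatures

Set $r=2$ if $k=2$, and $r=1$ if $k\ge3$.

**Theorem 3.2 (Few temperatures).** *Fix $k\ge2$ and $K\ge1$, and let $\epsilon/R$ be small enough.*

1. *There are a server in $H_0$ and a server in $H_1$ whose zero-temperature answers are i.i.d. uniform on the $k$ tokens in both stages.*
2. *$n_K^\star\asymp(R/\epsilon)^{2+2/(rK)}$.*

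*Proof.* See Appendix B.3. ∎

The two servers in the first item both reproduce the uniform null model of B3IT exactly. Every deterministic test is a $1$-temperature test, however many temperatures it visits over time. Such a test therefore needs at least order $(R/\epsilon)^3$ queries for $k=2$, and $(R/\epsilon)^4$ for $k\ge3$.

### 3.4 The Price of Black-Box Access

**Theorem 3.3 (Two-way versus larger ties).** *Fix $k\ge2$. As $\epsilon/R\to0$, we have $n^\star_{\rm grey}\asymp(R/\epsilon)^2$. Moreover:*

- *if $k=2$, then $n^\star/n^\star_{\rm grey}=(16/\pi^4+o(1))\,L^2$;*
- *if $k\ge3$, then $n^\star/n^\star_{\rm grey}\asymp L^4$.*

*Proof.* See Appendix B.4. ∎

The two exponents have a classical explanation. An odd response that is small for $\beta\ge0$ is small on both sides of $0$. A bounded polynomial of degree $D$ can have slope of order $D$ at the center of an interval, but of order $D^2$ at an endpoint. Here the relevant degree is $D\asymp L$.

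One might hope to avoid the logarithm by using other prompts. The next result rules this out. Consider any model $x\mapsto z(x)\in\mathbb R^d$ with $d\ge2$. Let $b(x)$ be its second-ranked token, with ties broken arbitrarily. Let $z'$ be the model obtained by lowering the logit of $b(x)$ by $\epsilon$ on *every* prompt.

**Theorem 3.4 (No prompt avoids the logarithm).** *There is an absolute $c>0$ such that, whenever $0<\epsilon\le c\sigma$, there are centered laws $N_0,N_1$ on $[-\sigma,\sigma]$ with the following property. Serve $z$ with i.i.d. noise $N_0$, or $z'$ with i.i.d. noise $N_1$, added to the logit of $b(x)$. Distinguishing the two from output tokens, with both errors at most $1/3$, requires at least*
$$c\,(\sigma/\epsilon)^2\log^2(\sigma/\epsilon)$$
*queries. This holds even if the user knows $z$ and chooses prompts and temperatures adaptively.*

*Proof.* See Appendix B.5. ∎

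**Takeaway.** Two-way BIs remain optimal in order when the noise is unknown. To reach that order, they must be sampled at random positive temperatures.

## 4. BITE: Border Input Temperature Extrapolation

BITE turns each token into a nearly unbiased estimate of a served logit gap. It has one parameter $D\ge2$, which must be an integer when $k\ge3$.

### 4.1 The BITE Initialization Stage

Start from a BI, found for instance by the B3IT search. For $j\ge0$, define
$$u_j=\frac{(2j+1)\pi}{2D},\qquad q_j=\frac8{\pi^2(2j+1)^2}.$$
The $q_j$ sum to one. For each query, draw a fresh index $J\sim q$ and use the inverse temperature $\beta_J$ below. From the answer $Y$, compute $S^{ab}=\mathbf 1\{Y=a\}-\mathbf 1\{Y=b\}$ and the score $X^{ab}$, for each pair $a<b$.

| | $k=2$ | $k\ge3$ |
|---|---|---|
| Inverse temperature $\beta_J$ | $\pi\sinh(u_J)/R$ | $\sin^2(u_J)/R$ |
| Score $X^{ab}$ | $(2RD/\pi)(-1)^JS^{ab}$ | $(kRD/u_J)(-1)^JS^{ab}$ |
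| Bound $W$ on the score | $2RD/\pi$ | $2kRD^2/\pi$ |
| Bias bound $B$ | $50RD^2e^{-\pi D/2}$ | $2kR/\sinh D$ |

Store the averages $\bar X_0^{ab}$ over $n$ queries.

### 4.2 The BITE Detection Stage

Repeat the procedure to obtain $\bar X_1^{ab}$. Report a change if $|\bar X_1^{ab}-\bar X_0^{ab}|\ge\epsilon/2$ for some pair.

### 4.3 Analysis: Type-I and Type-II Errors

**Theorem 4.1 (Bias).** *For every fixed logit vector $Z$ of width at most $R$, we have $|X^{ab}|\le W$ and $|\mathbb E X^{ab}-(Z_a-Z_b)|\le B$.*

*Proof.* See Appendix B.6. ∎

The bound holds for each $Z$ separately, so the noise need not be stationary.

**Theorem 4.2 (Errors).** *Suppose a score satisfies the conclusions of Theorem 4.1 with some $W$ and some $B\le\epsilon/8$. Then both errors of the test in Section 4.2 are at most*
$$2k^2\exp\big(-n\epsilon^2/(128W^2)\big).$$

*Proof.* See Appendix B.7. ∎

### 4.4 BITE is Optimal for $k=2$

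Let $Q_\alpha$ be the quantile of order $1-\alpha$ of $\mathcal N(0,1)$.

**Theorem 4.3 (Exact minimax power).** *Let $k=2$, $\alpha\in(0,1)$ and $W_\star=(4/\pi^2)RL$. Suppose that $\epsilon/R\to0$ and*
$$\frac{\epsilon}{W_\star}\sqrt{\frac n2}\to s\in(0,\infty).$$
*Among black-box tests with Type-I error at most $\alpha$, the infimum of the Type-II error converges to*
$$\mathbb P\big(|\mathcal N(s,1)|\le Q_{\alpha/2}\big).$$
*BITE attains this limit with $D=\frac2\pi(L+3\log L)$ and a threshold $(Q_{\alpha/2}+o(1))W\sqrt{2/n}$. For grey-box tests, the same limit holds with $W_\star=R$.*

*Proof.* See Appendix B.8. ∎

**Takeaway.** On a two-way BI with worst-case noise, one log-probability query is asymptotically worth $(16/\pi^4)L^2$ sampled tokens.

## 5. Scope and Limitations

This paper reports no experiments.

**A numerical example.** For $k=2$ and $\epsilon=R/100$, the choice $D=10$ gives $B<\epsilon/8$. BITE then sends about 81%, 9% and 3% of its queries at temperatures $2.02R$, $0.65R$ and $0.37R$, and the rest at lower ones. The sample size given by Theorem 4.2 is $W^2/R^2\approx41$ times its grey-box counterpart. The leading term in Theorem 3.3 is only about $3.5$, so the finite-sample guarantee approaches the sharp constant slowly.

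**The rest of the vocabulary.** Suppose two tokens compete, and all others always lie at least $\Delta$ below the top logit. Every BITE temperature is at most $W/\pi$, so another token appears with probability at most $de^{-\pi\Delta/W}$, where $d$ is the vocabulary size. This adds at most $Wde^{-\pi\Delta/W}$ to the bias. The addition is $o(\epsilon)$ once $\Delta\ge CRL(L+\log d)$.

Without such a separation, one can take $k=d$ and let $R$ bound the full range of the logits. The $L^4$ upper bound then applies, with a large constant. Theorem 3.4 needs no separation.

**Assumptions.** The API must honor the requested temperature, and $R$ must bound the width in both stages. A hardware change that shifts the *mean* gap counts as a model change. The lower bounds use worst-case noise, and a known parametric family may be cheaper to handle. They do not rely on time variation: the hard servers in Theorems 3.3, 3.4 and 4.3 are i.i.d. within each stage.

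## 6. Related Work

**Change detection behind APIs.** The closest work is Chauvin et al. (2026), from which we take BIs and the two-stage protocol. Its guarantees concern fixed logits, and our results do not contradict them. LT (Chauvin et al., 2025) compares average log-probabilities and motivates our grey-box benchmark. MET (Gao et al., 2025) compares distributions of completions.

Two recent audits allow for benign serving variation. API-TAIL (Mei et al., 2026) fits an effective temperature to the responses, and PrecisionProbe (Tan et al., 2026) discards unstable boundary prompts. Both use a local copy of the model and calibrate on a finite pool of configurations. We know of no earlier minimax rate for detection from tokens under unknown logit noise.

**Non-determinism in inference.** He (2025) traces non-determinism to batching. Chu et al. (2026) find that the resulting flips concentrate at small logit margins. Price et al. (2026) study total variation estimation with noisy access to logits.

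**Mixed logit models.** With i.i.d. noise, our observations follow a random coefficients logit model with covariate $\beta$. Identifying its moments through derivatives at zero is due to Fox et al. (2012). Escanciano (2016) shows that its distribution function and quantiles are irregularly identified. Our results give sharp testing rates for its mean, with a nonnegative scalar covariate chosen by the user.

**Techniques.** The weights $q_j$ come from Boas's differentiation formula (Boas, 1954), and the $\sinh$ substitution is standard in sinc approximation (Stenger, 1993). The $K$-temperature upper bound is Richardson extrapolation. Demanet and Townsend (2016) study noisy extrapolation of general analytic functions. Bounding the risk for a linear functional through a hardest pair follows Donoho and Liu (1991). Möbius inversion has long been used to invert Lambert-type transforms (Widder, 1950; Chen, 1990). Lemma 3.1 adapts it to the softmax, with the control of total mass needed to obtain probability laws.

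## 7. Conclusion

When a Border Input is created by unknown noise, zero-temperature answers cannot separate a small change of the model from a change of the server. Random temperatures can. Their optimal overhead over log-probabilities is $(16/\pi^4+o(1))L^2$ for two competing tokens, and of order $L^4$ for three or more. The sharp constant for $k\ge3$ remains open, as does the behavior of BITE on production endpoints.

## A. Notations

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $k$ and $K$. In Appendix B.5 they are absolute. For a signed or complex measure $\nu$, $|\nu|$ is its variation and $\|\nu\|$ is the total mass of $|\nu|$. The Möbius function is $\mu$, and $T_D,U_D$ are the Chebyshev polynomials.

Rescaling logits and temperatures together leaves the problem unchanged, so **we take $R=1$** in the proofs. Appendices B.6–B.8 do not depend on B.3–B.5.

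## B. Proofs

### B.1 Two elementary facts

**Fact 1.** *Suppose two servers differ only on $n$ queries. Suppose that on each of them, given the observed history, the laws of the answer have $\chi^2$ divergence at most $\eta^2$. Then a test with both errors at most $1/3$ needs $n\ge2/(9\eta^2)$.*

Indeed, $\mathrm{KL}\le\chi^2$ and the chain rule bound the KL divergence of the transcripts by $n\eta^2$. Their total variation distance must be at least $1/3$, and Pinsker's inequality concludes.

We will apply this to a null server that always uses $P_0$ (Lemma 3.1 with $F=0$), and an alternative that switches to $P_F$ in stage 1. At $\beta=\lambda_k\sinh u$, the divergence is
$$\chi^2=\frac{k^2}{k-1}F(u)^2, \tag{1}$$
and it vanishes at zero temperature.

**Fact 2.** *Let $Z$ have width at most $1$, and put $\varphi(\beta)=\operatorname{softmax}_a(\beta Z)-\operatorname{softmax}_b(\beta Z)$. Then $\varphi$ is holomorphic and bounded by $2$ on $|\operatorname{Im}\beta|\le2$. Also $\varphi(0)=0$ and $\varphi'(0)=(Z_a-Z_b)/k$.*

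To see this, shift $Z$ into $[-1/2,1/2]^k$. Each $e^{\beta Z_l}$ then has argument in $[-1,1]$. Since $\cos1>1/2$, we get $|\sum_le^{\beta Z_l}|\ge\frac12\sum_l|e^{\beta Z_l}|$. The values at $0$ follow by direct computation.

### B.2 Proof of Lemma 3.1

We use the following theorem of Davenport (1937). For every $A>0$, uniformly in real $\xi$ and $y\ge2$,
$$\sum_{n\le y}\mu(n)e^{2\pi in\xi}=O_A\big(y\log^{-A}y\big). \tag{2}$$

**Step 1: equally spaced logits.** For $0\le j<k$, let
$$p_j(x)=\frac{y^j}{1+y+\dots+y^{k-1}},\qquad y=e^{2\pi x/k}.$$
Let $\chi_1$ be the principal character modulo $k$. If $k\ge3$, let $\chi_2$ be a character modulo $k$ with $\chi_2(-1)=-1$. The index $\ell$ ranges over $\{1\}$ if $k=2$, and over $\{1,2\}$ otherwise. For $x\ge0$, define
$$\kappa_1(x)=\frac x{1+x^2},\qquad\kappa_2(x)=\frac{x^2}{1+x^2},\qquad H_\ell(x)=\sum_{n\ge1}\frac{\chi_\ell(n)}n\kappa_\ell(x/n).$$
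Since $0\le\kappa_\ell(x)\le x$, we have $|H_\ell(x)|\le2x$.

We claim that $H_\ell$ is a complex linear combination of the functions $p_j-1/k$. The partial fraction expansion of $\coth$ gives
$$E_\ell(x):=\frac\pi k\sum_{a=1}^{k-1}\chi_\ell(a)\coth\frac{\pi(x-ia)}k=\lim_{N\to\infty}\sum_{0<|n|\le N}\frac{\chi_\ell(n)}{x-in}.$$
Pairing $n$ with $-n$ yields $E_1=2H_1$ and $E_2-E_2(0)=-2iH_2$.

With $\omega=e^{2\pi i/k}$, the $a$-th hyperbolic cotangent equals $(y+\omega^a)/(y-\omega^a)$. Its denominator divides $1+\dots+y^{k-1}$, so it lies in the span of the $p_j$. So do the constants, since $\sum_jp_j=1$. The claim follows because $H_\ell(0)=0$ and $p_j(0)=1/k$.

**Step 2: Möbius inversion with finite mass.** By complete multiplicativity of $\chi_\ell$,
$$\kappa_\ell(x)=\sum_{n\ge1}\frac{\mu(n)\chi_\ell(n)}nH_\ell(x/n).$$
The underlying double series converges absolutely because $\kappa_\ell(x)\le x$.

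Put $m_\ell(y)=\sum_{n\le y}\mu(n)\chi_\ell(n)/n$. For $0<a\le1$, integrate term by term and substitute $g=s/n$:
$$I_{\ell,a}(x):=\int_a^1\kappa_\ell(xs)\frac{ds}s=\int_0^1H_\ell(xg)\big[m_\ell(1/g)-m_\ell(a/g)\big]\frac{dg}g. \tag{3}$$
Fubini's theorem applies because the $n$-th term has absolute integral at most $2x/n^2$.

The periodic function $\chi_\ell$ is a finite combination of additive characters. Hence (2) with $A=3$ and partial summation show that $m_\ell(y)$ has a finite limit. For $y\ge1$, it differs from that limit by at most $C/\log^2(2y)$.

The bracket in (3) is therefore bounded, and for $g<a$ it is at most $C/\log^2(2a/g)$ in modulus. Thus
$$\int_0^1\big|m_\ell(1/g)-m_\ell(a/g)\big|\frac{dg}g\le C\big(1+\log(1/a)\big). \tag{4}$$

**Step 3: a Cauchy representation.** Fix $u>0$ and put $x=\sinh u$. In $\mathcal S$, the kernel
$$\mathcal K(w)=\frac{x\coth w}{\sinh w-x}$$
has poles only at $u$ and $0$, with residues $1$ and $-1$. On the upper edge,
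$$\mathcal K(v+i\pi/2)=-\tanh v\,\big[\kappa_2(x\operatorname{sech}v)+i\kappa_1(x\operatorname{sech}v)\big].$$
The values of $F\mathcal K$ on the lower edge are the conjugates of those on the upper edge, and $F\mathcal K$ decays at both ends. Since $F(0)=0$, the residue theorem gives
$$F(u)=-\frac1\pi\int_{\mathbb R}\operatorname{Im}\big[(F\mathcal K)(v+i\pi/2)\big]\,dv .$$

Define real functions $\Psi_1,\Psi_2$ by
$$\Psi_1(v)+i\Psi_2(v)=\frac{F(v+i\pi/2)-F(-v+i\pi/2)}\pi.$$
If $F$ is odd, then $F(-v+i\pi/2)=-\overline{F(v+i\pi/2)}$, so $\Psi_2=0$. The index $\ell=2$ is therefore not needed when $k=2$. Folding the integral onto $v\ge0$ and integrating by parts,
$$F(u)=\sum_\ell\int_0^\infty\Psi_\ell(v)\,\kappa_\ell(x\operatorname{sech}v)\tanh v\,dv=-\sum_\ell\int_0^\infty\Psi_\ell'(v)\,I_{\ell,\operatorname{sech}v}(x)\,dv.$$
The boundary terms vanish because $I_{\ell,1}=0$, $0\le I_{\ell,a}(x)\le x$ and $\Psi_\ell(v)\to0$.

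Now $|\Psi_\ell'(v)|\le\|F\|e^{-v}$ and $\log\cosh v\le v$. Insert (3), and use (4), Fubini's theorem and Step 1. This gives measures $\nu_0,\dots,\nu_{k-1}$ on $(0,1]$, independent of $u$, such that
$$F(u)=\sum_j\int\Big(p_j(g\sinh u)-\frac1k\Big)\nu_j(dg),\qquad\sum_j\|\nu_j\|\le C\|F\|. \tag{5}$$
Taking real parts, we may assume the $\nu_j$ are real.

**Step 4: a probability law.** Consider the $k$ values $g\big(\frac l{k-1}-\frac12\big)$ for $0\le l<k$. They sum to zero and have width $g$. Let $\Pi_{j,g}$ be the law that gives token 1 the value with $l=j$, and assigns the other values in uniformly random order. Put $\bar\Pi_g=\frac1k\sum_j\Pi_{j,g}$. At $\beta=\lambda_kx$, token 1 has probability $p_j(gx)$ under $\Pi_{j,g}$, and $1/k$ under $\bar\Pi_g$.

Choose $c_k$ so that $\|F\|\le c_k$ implies $k\sum_j\|\nu_j\|\le1$. Set
$$P_F=\sum_j\int\Big[(\Pi_{j,g}-\bar\Pi_g)\,\nu_j(dg)+k\bar\Pi_g\,|\nu_j|(dg)\Big]+\Big(1-k\sum_j\|\nu_j\|\Big)\bar\Pi_1 .$$
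This measure has mass one. It is nonnegative because $|\Pi_{j,g}-\bar\Pi_g|\le k\bar\Pi_g$. It is exchangeable in tokens $2,\dots,k$, and (5) gives $\mathbb P(Y=1)=1/k+F(u)$. Letting $u\to\infty$ gives the zero-temperature statement by dominated convergence.

Finally, differentiating at $\beta=0$ gives $\mathbb EZ_1/k=F'(0)/\lambda_k$. The zero sum and exchangeability give $\mathbb E[Z_1-Z_2]=\frac k{k-1}\mathbb EZ_1=\gamma_kF'(0)$. In particular, the whole mean vector depends only on $F'(0)$. ∎

### B.3 Proof of Theorem 3.2

**Zero temperature.** Take $F(u)=(\epsilon/\gamma_k)ue^{-u^2}$, which has $\|F\|\le c_k$ for small $\epsilon$. The laws $P_0$ and $P_F$ have mean gaps $0$ and $\epsilon$. Both give uniform answers at zero temperature.

**Lower bound.** Before a stage-1 query, write the inverse temperatures that the test may use as $\lambda_k\sinh v_j$. There are at most $K$ of them, excluding zero temperature. For $\delta\in(0,1]$, let
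$$F(u)=\frac\epsilon{\gamma_k}\,ue^{-u^2}\prod_{j:\,v_j>\delta}\big(1-(u/v_j)^r\big).$$
This function is admissible, and $\|F\|\le C\epsilon\delta^{-rK}$ uniformly in the $v_j$. Choose $\delta=(C\epsilon/c_k)^{1/(rK)}$, which is at most $1$ for small $\epsilon$.

Let the alternative server draw this query's logits from $P_F$. The construction of $P_F$ is explicit, hence measurable in the history. Its mean is the same at every query, with gap $\gamma_kF'(0)=\epsilon$.

If $v_j>\delta$, then $F(v_j)=0$. If $v_j\le\delta$, every factor in the product lies in $[0,1]$, so $|F(v_j)|\le\epsilon\delta/\gamma_k$. Fact 1 and (1) give $n\ge c(\epsilon\delta)^{-2}\asymp\epsilon^{-2-2/(rK)}$.

**Upper bound.** Take $\varphi$ from Fact 2, which is odd when $k=2$. By the Schwarz lemma, $\varphi(\beta)/\beta=h(\beta^r)$ for a function $h$ that is holomorphic and bounded by $1$ on the disc of radius $2$. Cauchy's estimate gives $|h^{(K)}|\le K!$ on $[0,1]$. For $K\delta\le1$, the bound on the $K$-th finite difference reads
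$$\Big|h(0)-\sum_{j=1}^K(-1)^{j-1}\binom Kjh(j\delta)\Big|\le K!\,\delta^K .$$
Draw $J$ uniformly from $\{1,\dots,K\}$, query at $\beta_J=(J\delta)^{1/r}$, and use the score
$$X^{ab}=kK(-1)^{J-1}\binom KJ\frac{S^{ab}}{\beta_J}.$$
Its bias is at most $kK!\delta^K$. Choose $\delta$ to make this equal to $\epsilon/8$. Then $W=O(\epsilon^{-1/(rK)})$, and Theorem 4.2 concludes. ∎

### B.4 Proof of Theorem 3.3

**Grey-box access.** The score $Z_a-Z_b$ has $W=1$ and $B=0$, so Theorem 4.2 gives the upper bound. For the lower bound, take $Z=(\zeta,0,\dots,0)$, where $\zeta$ is a random sign of mean $0$ or $\epsilon$. The $\chi^2$ divergence is $\epsilon^2$, and Fact 1 applies.

**The case $k=2$.** For $\alpha=1/3$, the limit in Theorem 4.3 decreases continuously and strictly in $s$, from $2/3$ to $0$. Let $s_0$ be the point where it equals $1/3$. The optimal error is nonincreasing in $n$. Hence $n^\star\sim2s_0^2(4L/\pi^2)^2/\epsilon^2$ and $n^\star_{\rm grey}\sim2s_0^2/\epsilon^2$.

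**The case $k\ge3$.** With $D=\lceil L+\log(40k)\rceil$, BITE has $B\le\epsilon/8$ and $W=O(L^2)$. Theorem 4.2 gives $n^\star=O(L^4/\epsilon^2)$.

For the lower bound, take $D=\lfloor L/3\rfloor$, $\eta=2\epsilon/(\gamma_kD^2)$ and
$$F(u)=\frac\eta2\,e^{-u^2}\Big[1-T_D\big(1-2\tanh(u/2)\big)\Big].$$
Then $F(0)=0$ and $0\le F\le\eta$ on $[0,\infty)$. Since $T_D'(1)=D^2$, we also have $\gamma_kF'(0)=\epsilon$.

On $\mathcal S$, both $\tanh(u/2)$ and its derivative have modulus at most $1$. The Chebyshev recurrence gives $|T_D(w)|\le9^D$ for $|w|\le4$, and Cauchy's estimate gives $|T_D'(w)|\le9^D$ for $|w|\le3$. Therefore
$$\|F\|\le C\eta\,9^D\le C\epsilon^{1-(\log9)/3}\to0 .$$
Lemma 3.1 applies for small $\epsilon$. Fact 1 and (1) give $n^\star\ge c\eta^{-2}\asymp L^4/\epsilon^2$. ∎

### B.5 Proof of Theorem 3.4

Rescale so that $\sigma=1$. Put $D=\lfloor\frac13\log(1/\epsilon)\rfloor$, which is at least $2$ for small $\epsilon$.

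**A steep polynomial of bounded variation.** Define the polynomial $Q$, of degree $D-1$, through the normalized Fejér kernel:
$$Q(\cos^2\vartheta)=\frac{U_{D-1}(\cos\vartheta)^2}{D^2}=\frac{\sin^2D\vartheta}{D^2\sin^2\vartheta}.$$
It satisfies $0\le Q\le1$ on $[0,1]$, $Q(1)=1$ and $Q'(1)=(D^2-1)/3$.

The derivative in $\vartheta$ has modulus at most $2D$, by Bernstein's inequality. On $[1/D,\pi/2]$, direct differentiation bounds it by $C/(D\vartheta^2)$. Integrating, the total variation of $Q$ on $[0,1]$ is at most an absolute constant.

Write $P(y)=Q(y)-1=\sum_{l<D}a_ly^l$. Then $\sum a_l=0$ and $\sum la_l=(D^2-1)/3$. The recurrence for $U_D$ gives $\sum|a_l|\le9^D$.

**The noise laws.** Let
$$\Lambda=\eta\sum_la_l\,\delta_{-l/(2D)},\qquad\eta=\frac{6D\epsilon}{D^2-1}\le\frac{8\epsilon}D .$$
This signed measure has mass $0$ and first moment $-\epsilon$. For small $\epsilon$, we have $\|\Lambda\|\le\eta9^D\le1/4$.

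Let $N_0$ be the sum of $|\Lambda|$, its reflection about $0$, and $(1-2\|\Lambda\|)\delta_0$. This is a centered probability law with mass at least $1/2$ at zero. The measure $N_0+\Lambda$ is a probability law on $[-1/2,1/2]$ with mean $-\epsilon$. Let $N_1$ be its translate by $\epsilon$. Relative to $z$, the two servers then shift the logit of $b(x)$ according to $N_0$ and $N_0+\Lambda$.

**One query.** Fix a prompt and a finite $\beta$, and write $b=b(x)$. Put
$$\rho=\frac{e^{\beta z_b}}{\sum_{j\ne b}e^{\beta z_j}},\qquad y=e^{-\beta/(2D)}.$$
Because $b$ is ranked second, $\rho\le1$. Let $\pi_0,\pi_1$ be the probabilities of the answer $b$ under the two servers. For $\rho<1$,
$$\pi_1-\pi_0=\eta\sum_la_l\frac{\rho y^l}{1+\rho y^l}=\eta\sum_{m\ge1}(-1)^{m-1}\rho^mP(y^m).$$
The partial sums of $\sum(-1)^{m-1}\rho^m$ lie in $[0,\rho]$, and the sequence $y^m$ is monotone. Summation by parts and the bounded variation of $P$ give $|\pi_1-\pi_0|\le C\eta\rho$. By continuity, this also holds for $\rho=1$.

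The atom of $N_0$ at zero gives $\pi_0\ge\rho/4$ and $1-\pi_0\ge1/4$. Conditionally on differing from $b$, the answer has the same law under both servers. Hence
$$\chi^2=\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le C\eta^2 .$$
Lower semicontinuity of $\chi^2$ extends this to zero temperature. The bound is uniform in the prompt and the temperature, so Fact 1 gives $n\ge cD^2/\epsilon^2$. ∎

### B.6 Proof of Theorem 4.1

The bounds $|X^{ab}|\le W$ are immediate.

**A differentiation formula.** Let $\psi$ be odd, holomorphic near the strip $|\operatorname{Im}u|\le a$, and bounded there by $A$. We claim that
$$\Big|\psi'(0)-D\sum_{j\ge0}(-1)^jq_j\,\psi(u_j)\Big|\le\frac A{a\sinh(aD)}. \tag{6}$$
Integrate $\psi(u)/(u^2\cos Du)$ around the rectangle with sides $\operatorname{Re}u=\pm N\pi/D$ and $\operatorname{Im}u=\pm a$, for integer $N$. The residue at $0$ is $\psi'(0)$. The residues at $\pm u_j$ sum to $-D(-1)^jq_j\psi(u_j)$.

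On the vertical sides $|\cos Du|\ge1$, so they contribute $O(N^{-2})$. On the horizontal sides $|\cos Du|\ge\sinh(aD)$, and $\int_{\mathbb R}(v^2+a^2)^{-1}dv=\pi/a$. Letting $N\to\infty$ proves (6).

**The case $k=2$.** Let $g=Z_1-Z_2\in[-1,1]$ and $\psi(u)=\tanh(\frac\pi2g\sinh u)$. Then $\mathbb E[S^{12}\mid J=j]=\psi(u_j)$ and $\psi'(0)=\pi g/2$.

Take $a=\pi/2-1/D\ge1$ and $\rho=\cos a\ge2/(\pi D)$. For $u=v+iw$ with $|w|\le a$, write $\frac\pi2g\sinh u=x+iy$. Then $|x|\ge\frac\pi2\rho\,|g\sinh v|$, and so
$$(2y/\pi)^2=g^2\cosh^2v\,\sin^2w\le1-\rho^2+\frac{4x^2}{\pi^2\rho^2}.$$
If $|x|\le\rho^2$, the right side is at most $1-\rho^2/2$, which gives $\cos y\ge1-2|y|/\pi\ge\rho^2/4$. Otherwise $|\sinh x|\ge\rho^2$.

Since $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y$, in both cases $|\cosh(x+iy)|\ge\rho^2/4$. Thus $\psi$ is holomorphic on the strip, with $|\psi|\le5/\rho^2\le13D^2$.

For $D\ge2$, we have $\sinh(aD)=\sinh(\pi D/2-1)\ge e^{\pi D/2}/6$. Multiplying (6) by $2/\pi$ bounds the bias by $(156/\pi)D^2e^{-\pi D/2}\le B$.

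**The case $k\ge3$.** Since $D$ is an integer, every $\beta_j$ is positive. Let $\psi(u)=\varphi(\sin^2u)/u$, with $\varphi$ from Fact 2. This function is odd, and $\psi'(0)=(Z_a-Z_b)/k$.

On $|\operatorname{Im}u|\le1$ we have $|\operatorname{Im}\sin^2u|\le\frac12\sinh2<2$, so $\psi$ is holomorphic there. It is bounded by $2$ where $|u|\ge1$, and hence on the unit disc too, by the maximum principle. Apply (6) with half-width $1$ and multiply by $k$. ∎

### B.7 Proof of Theorem 4.2

The index $J$ is independent of $Z_t$ and of the past. By centering, $\mathbb E[X_t^{ab}\mid\text{past}]$ is therefore within $\epsilon/8$ of $G^{(i)}_{ab}$. The scores lie in $[-W,W]$, so the Azuma–Hoeffding inequality gives
$$\mathbb P\big(|\bar X_i^{ab}-G_{ab}^{(i)}|\ge\epsilon/4\big)\le2\exp\big(-n\epsilon^2/(128W^2)\big).$$
If none of these $k(k-1)$ events occurs, the decision is correct under either hypothesis. A union bound concludes. ∎

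### B.8 Proof of Theorem 4.3

Write $G_i=G^{(i)}_{12}$.

**Lower bound.** For black-box tests, let
$$f(u)=e^{-u^2}\sin Du,\qquad\eta=\frac{\pi\epsilon}{2D},\qquad F=\frac\eta2f .$$
Since $\gamma_2=4/\pi$, we have $\gamma_2F'(0)=\epsilon$. For $D\ge1$, we also have $\|F\|\le C\epsilon e^{\pi D/2}$. Choose $D=\frac2\pi(L-C')$, with $C'$ large enough that $\|F\|\le c_2$. Then $\eta\sim\epsilon/W_\star$.

In stage $i$, serve i.i.d. logits from $P_{\theta_iF}$, so that $G_i=\theta_i\epsilon$. Take $(\theta_0,\theta_1)=(0,0)$ as the null, and $\pm(-\frac12,\frac12)$ as two alternatives.

At $\beta=\pi\sinh u$, the sign $S^{12}$ has mean $\theta_i\eta f(u)$, where $|f|\le1$ and $f(\infty)=0$. It can therefore be generated as a product $\zeta_t\zeta_t'$. Here the $\zeta_t$ are independent signs of mean $\theta_i\eta$, and $\zeta_t'$ is a fresh sign of mean $f(u)$, which can be drawn without knowing $\theta$. Every adaptive test is thus a randomized function of $\zeta_1,\dots,\zeta_{2n}$.

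For grey-box tests, the same conclusion holds with $\eta=\epsilon$, by serving the gap $\zeta_t$ itself.

Flip the signs from stage 0. We then have $2n$ i.i.d. signs, of mean $0$ under the null and $\pm\eta/2$ under the alternatives. Let $\Sigma$ be their sum. The likelihood ratio of the equal mixture of the alternatives to the null is
$$(1-\eta^2/4)^n\cosh\big(\Sigma\operatorname{artanh}(\eta/2)\big),$$
which increases with $|\Sigma|$. By the Neyman–Pearson lemma, the most powerful test against this mixture rejects for large $|\Sigma|$.

Since $\eta\sqrt{n/2}\to s$, the variable $\Sigma/\sqrt{2n}$ converges in law to $\mathcal N(0,1)$ under the null and to $\mathcal N(\pm s,1)$ under the alternatives. The Type-II error of the best level-$\alpha$ test against the mixture therefore tends to the stated limit. The worst-case Type-II error of any level-$\alpha$ test is at least as large.

**Upper bound.** With the stated $D$, BITE has scores in $\{\pm W\}$, with $W\sim W_\star$ and $B=O(\epsilon/L)$. A grey-box user obtains such scores with $W=1$ and $B=0$, by rounding each gap to $\pm1$ without bias.

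In both cases, the conditional mean $m_t$ of $X_t$ given the earlier scores is within $B$ of $G_i$. Realize the scores as $X_t=W\operatorname{sign}(m_t/W-\xi_t)$, with $\xi_t$ i.i.d. uniform on $[-1,1]$. Define $X_t^\circ$ in the same way, with $G_i$ in place of $m_t$. The $X_t^\circ$ are independent with means $G_i$, and $\mathbb E|X_t-X_t^\circ|\le B$.

Let $V=\sqrt{n/2}\,(\bar X_1-\bar X_0)/W$, and define $V^\circ$ likewise. Then $\mathbb E|V-V^\circ|=O(B/\epsilon)\to0$, uniformly over servers. The mean and variance of $V^\circ$ are
$$m=\sqrt{\frac n2}\,\frac{G_1-G_0}W,\qquad v^2=1-\frac{G_0^2+G_1^2}{2W^2}.$$
To bring the variance to one, take an independent standard Gaussian $N$ and set
$$\tilde V=V+\frac NW\sqrt{\frac{\bar X_0^2+\bar X_1^2}2}.$$

Along any sequence of servers, $\tilde V-m$ converges in law to $\mathcal N(0,1)$. Indeed, every subsequence has a further subsequence along which $v$ converges. There, the central limit theorem applies to $V^\circ-m$, whose independent summands are $O(n^{-1/2})$. The coefficient of $N$ equals $\sqrt{1-v^2}+o_{\mathbb P}(1)$, so the two variances add up to one. For BITE, $v\to1$ and the added term can be omitted.

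Under $H_0$ we have $m=0$, and under $H_1$ we have $\liminf|m|\ge s$. Fix $\alpha'<\alpha$ and reject when $|\tilde V|>Q_{\alpha'/2}$. The worst-case Type-I error tends to $\alpha'$, so it is eventually below $\alpha$. The worst-case Type-II error has upper limit at most $\mathbb P(|\mathcal N(s,1)|\le Q_{\alpha'/2})$. Letting $\alpha'\uparrow\alpha$ slowly enough completes the proof. ∎
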